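# Hierarchical Design of Almost Time-Optimal Agnostic Learners for Convex Sets in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that convex sets in any fixed dimension $d\ge 3$ can be agnostically learned in time $O(\varepsilon^{-(d+1)/2-\eta})$ for every $\eta>0$. The labels are arbitrary, and the distribution of the instances need only be dominated by a constant multiple of an unknown log-concave distribution. Since $\Omega(\varepsilon^{-(d+1)/2})$ examples are necessary, the exponent is optimal among all algorithms. The best earlier exponent that we know of is $d$.

The same time bound holds for Boolean combinations of a constant number of convex sets and polynomial inequalities of constant degree. For Boolean combinations of halfspaces, it holds under every distribution. In three dimensions, all these classes are thus learned in time almost linear in $1/\varepsilon^2$. The results come from one general transformation, which turns a single geometric refinement step into a fast improper learner.

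## 1. Introduction

The subject of this paper is the running time of agnostic learning [1] in a fixed dimension $d$. The learner receives random examples from a distribution $D$ on $\mathbb R^d\times\{0,1\}$. It has to find a hypothesis $H$ whose prediction error satisfies

$$\mathrm{er}_D(H)\le \inf_{C\in\mathcal C}\mathrm{er}_D(C)+\varepsilon \tag{1}$$

for a given geometric class $\mathcal C$. The classical method solves the Minimum Disagreement problem for $\mathcal C$ on a sample, which usually takes much longer than reading the sample.

Darnstädt, Ries and Simon [2] closed this gap, up to logarithmic factors, for axis-parallel classes. Their learners are improper: the hypothesis is assembled from independent pieces that sit at the nodes of a tree. Their work raises the question whether hierarchical hypotheses can also close the gap when the boundaries are curved and arbitrarily oriented.

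The class of all convex sets is the natural test case. Under the uniform distribution on a cube of dimension $d\ge3$, about $\varepsilon^{-(d+1)/2}$ examples are necessary and sufficient for uniform convergence [3, 4]. The known time bounds are much larger. Dyadic decision trees [5] need time $\tilde O(\varepsilon^{-d})$, and the grid-based learner of [6] needs time $\varepsilon^{-d-O(1)}$. Methods designed for growing dimension [7, 8] do not improve on this when $d$ is fixed and $\varepsilon$ tends to zero.

Proper learners are no faster. Even a single halfspace takes time $\tilde O(\varepsilon^{-d})$ [9], and this is essentially optimal under the Affine Degeneracy conjecture [10]. For convex sets in the plane, the known exponents are larger than 4 [11, 12]. Eden, Glinskih and Raskhodnikova [12] ask whether the gap between sample size and time is inherent, whether improper learners can be faster, and what happens in higher dimensions.

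Put $\beta(d)=\max\{2,(d+1)/2\}$, and let $\eta>0$ be an arbitrarily small constant. Our results are as follows.

- Convex sets are agnostically learnable in time $O(\varepsilon^{-\beta(d)-\eta})$ if the marginal distribution is dominated by a constant multiple of a log-concave one (Theorem 15). Every learner needs $\Omega(\varepsilon^{-\beta(d)})$ examples (Theorem 17). So time and sample size have the same exponent in every dimension.
- The same bound holds for Boolean combinations of $k$ sets, each of which is convex or defined by a polynomial inequality of degree $\Delta$. The exponent depends on neither $k$ nor $\Delta$.
- For Boolean combinations of $k$ halfspaces, the bound holds without any assumption on the distribution (Theorem 16). This covers polytopes, their unions, and decision trees with linear tests, all of constant size.

Here is the idea. A convex boundary is approximated to accuracy $\varepsilon$ by flat pieces in cubes of side length $\sqrt\varepsilon$. There are $\varepsilon^{-d/2}$ cubes with $\varepsilon^{-d/2}$ candidate pieces each, so inspecting all pieces again takes time $\varepsilon^{-d}$. We arrange the pieces in a tree and inspect only a small random part of it. One level of the tree cuts a region into $s^d$ cells and slices every cell in about $s^{d-1}$ directions. Trying all directions multiplies the work per example by $s^{d-1}$. But if the boundary is worth following in about $s^{d-1}$ cells, then a random fraction of about $s^{-(d-1)}$ of the cells suffices to notice this. The two factors cancel. If it is worth following in fewer cells, each of them must contribute more, and fewer examples are needed.

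Several ingredients are taken from earlier work. Approximation by flat pieces goes back to Dudley [13] and underlies wedgelets and surflets [14, 15]. Estimating the value of a tree from random children is the sparse sampling idea of [16]. We improve a hypothesis by overwriting it on suitable subsets, as in [17, 18]. Lemma 9 is a standard dyadic pigeonhole argument. The alternation of primal and dual subdivisions in Section 5.4 is familiar from algorithms for point–hyperplane incidences [19]. The slices of a cell are organized in the binary trees of [2]. Our contribution is the balance described above, together with a search whose sampling costs do not accumulate over the levels.

Section 2 collects definitions and known facts. Section 3 introduces refinement rules and uses them to decompose Boolean combinations. Section 4 contains the transformation of a rule into a learner. Section 5 constructs the rules for our classes, and Section 6 discusses optimality.

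## 2. Definitions and Known Facts

### 2.1. Agnostic Learning

Let $D$ be a distribution on $\mathbb R^d\times\{0,1\}$ with marginal $\mu$ on $\mathbb R^d$, where $d\ge2$. We identify a set with its characteristic function and write $\mathrm{er}_D(H)=\Pr_{(x,y)\sim D}[H(x)\ne y]$. An algorithm *agnostically learns* $\mathcal C$ if its output satisfies (1) with probability at least $2/3$. As usual, confidence $1-\delta$ is obtained from $O(\log(1/\delta))$ runs and a comparison of their outputs on a fresh sample.

We use a random-access machine with unit costs for real arithmetic and for drawing an example. The quantities $d,k,\Delta,\Lambda,\eta$ are constants, and $\varepsilon$ is sufficiently small. The symbols $\tilde O$ and $\tilde\Omega$ hide factors that are polynomial in $\log(1/\varepsilon)$.

### 2.2. Concept Classes and Marginals

We consider three classes of subsets of $\mathbb R^d$:

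- $\mathcal K_d$ is the class of convex sets.
- $\mathcal S_{d,\Delta}$ is the class of sets $\{P\ge0\}$, where $P$ is a polynomial of degree at most $\Delta$.
- $\mathcal{HS}_d$ is the class of halfspaces.

For any class $\mathcal C$, we denote by $\mathcal C\langle k\rangle$ the class of all Boolean combinations of $k$ members of $\mathcal C$.

A marginal $\mu$ is *$\Lambda$-smooth* if $\mu\le\Lambda\gamma$ for some probability measure $\gamma$ with a log-concave density. The learner does not know $\gamma$. Examples are all nondegenerate Gaussians and all distributions with bounded density relative to the uniform distribution on a convex body. If $\gamma$ has mean zero and identity covariance, then its density is $O(1)$, and $\gamma(|x|>t\sqrt d)\le e^{1-t}$ [20].

### 2.3. Geometric Tools

**Lemma 1.** *Given a finite set $S$ that affinely spans $\mathbb R^d$, one can find in linear time a box that contains $S$ and has volume at most $2^d\,d!\cdot\mathrm{vol}(\mathrm{conv}\,S)$.*

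*Proof.* Pick $p_0\in S$. For $j=1,\dots,d$, let $p_j\in S$ have the largest distance $r_j$ from the affine hull of $p_0,\dots,p_{j-1}$. Use $p_0$ as the origin and the Gram–Schmidt basis of the vectors $p_j-p_0$. Then $S\subseteq\prod_j[-r_j,r_j]$, while the simplex spanned by $p_0,\dots,p_d$ has volume $\prod_j r_j/d!$. □

By the *$s$-grid*, we mean the $s^d$ closed unit cubes that make up $[0,s]^d$. The next statement is a consequence of Wongkew's bound on the volume of tubes.

**Lemma 2 ([21]).** *Let $V\subset\mathbb R^d$ be an algebraic set of dimension at most $j$ that is defined by polynomials of constant degree. Then $O(s^j)$ cubes of the $s$-grid are within any given constant distance of $V$.*

Simplices are allowed to be unbounded. A hyperplane *crosses* a relatively open convex set if it meets the set without containing it.

**Lemma 3 ([22, 23]).** *The following objects exist and can be computed in polynomial time.*

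1. *For $n\ge 2s^d$ points in $\mathbb R^d$: a partition into $O(s^d)$ classes of size $O(n/s^d)$, each enclosed in a relatively open simplex of some dimension, such that every hyperplane crosses $O(s^{d-1})$ of these simplices.*
2. *For $n$ hyperplanes in $\mathbb R^d$: a subdivision of $\mathbb R^d$ into $O(s^d)$ simplices, the interior of each being crossed by at most $n/s$ of the hyperplanes. This is called a $(1/s)$-cutting.*

Neither construction requires the input objects to be distinct, and we will apply them to multisets.

## 3. From One Refinement Step to Boolean Combinations

Besides $\mu$, we use a *reference measure* $\nu$. In the applications, $\nu$ is either a multiple of the volume or $\mu$ itself. A set $A$ is *pure* for $C$ if $\nu(A\cap C)=0$ or $\nu(A\setminus C)=0$. Let $R$ be a large integer and put $\lambda=\log^2R$.

**Definition 4.** A *refinement* of a set $X$ consists of a partition of $X$ into *cells* and, for each cell, a list of subsets of that cell, called *parts*. Some parts are marked as *thin*. The refinement has *exponent $\alpha$ for $\mathcal C$* if the following conditions hold.

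- **(R1)** The $\nu$-measures of all thin parts add up to at most $\lambda R^\alpha\nu(X)$.
- **(R2)** For every $C\in\mathcal C$, each cell can be partitioned, up to a $\nu$-null set, into at most $\lambda$ of its parts in the following way. The chosen parts that are not pure for $C$ are thin. Over all cells, their number is at most $\lambda R^\alpha$ and their total measure is at most $\lambda\nu(X)/R$.

Condition (R1) limits the cost of trying all thin parts. Condition (R2) says that the right choice of parts shrinks the undecided region by a factor of about $R$.

**Definition 5.** A *refinement rule with exponent $\alpha$ for $\mathcal C$* is an algorithm that works on some family of sets, called *regions*, and has the following property for a constant $c$ and all large $R$. It is given a region $X$ and $R^c$ independent points from $\mu(\cdot\mid X)$. With probability at least $1-e^{-R}$, it returns a refinement of $X$ with exponent $\alpha$ for $\mathcal C$. There are at most $R^c$ parts, and they are regions again. The rule runs in time $O(R^c)$, and so does a membership test for a part.

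The factors hidden in these time bounds may depend on the number of refinements that led to $X$. The exponent $c$ may not.

**Example 6.** Let the regions be cubes and let $\nu$ be the volume. Cut a cube into $R^d$ equal cells, and let each cell be its own only part, marked as thin. The boundary of a convex set meets $O(R^{d-1})$ cells, so this rule has exponent $d-1$ for $\mathcal K_d$. In Section 5, we will halve this exponent.

For the rest of this section and for Section 4, we assume that a rule with exponent $\alpha$ for $\mathcal C$ is available. We also assume that the learner knows a region $X_0$ and a number $\Lambda_0=\tilde O(1)$ such that

$$\mu(X_0)\ge1-\varepsilon/4,\qquad \nu(X_0)=1,\qquad \mu(A)\le\Lambda_0\,\nu(A)\ \text{ for all measurable }A\subseteq X_0. \tag{2}$$

Let $L\ge2$ be a constant, to be chosen later, and put $R=\lceil\varepsilon^{-1/(L-1)}\rceil$. We call a probability *negligible* if it is smaller than every fixed power of $1/R$.

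The *refinement tree* $\mathcal T$ has root $X_0$ and depth $L+k-1$. The children of a node are the parts of its refinement, and nodes of $\mu$-measure zero have no children. To supply the rule with points, we use an independent infinite *stream* of points from $\mu$ for each depth $j$. A node $X$ of depth $j$ uses the first $R^c$ points of stream $j$ that fall into $X$.

The node $X$ is independent of the streams $j,j+1,\dots$, so these points have the required distribution. The tree has at most $Z=R^{c(L+k)}$ nodes. Hence all its refinements are valid except with negligible probability, and we assume this from now on. The learner will construct only a small portion of $\mathcal T$, storing each refinement when it is first computed.

We label edges by the letters $\mathsf o$ (open) and $\mathsf p$ (pure). The *word* of a node is the sequence of labels on its path from the root. A word is *complete* if it ends with its $k$-th letter $\mathsf p$ and contains at most $L-1$ letters $\mathsf o$.

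**Lemma 7.** *For every $F\in\mathcal C\langle k\rangle$, there is an edge-labeled subtree $\mathcal T_F$ of $\mathcal T$ with the following properties.*

1. *Every node has at most $\lambda$ children in each cell. At most $\lambda R^\alpha$ of its children are reached by an $\mathsf o$-edge, and these are thin.*
2. *If a word contains $i$ letters $\mathsf o$, then the nodes with this word have total $\nu$-measure at most $(\lambda/R)^i$.*
3. *The nodes with complete words are pairwise disjoint and pure for $F$. Their union has $\mu$-measure at least $1-\varepsilon/2$.*

*Proof.* Let $F$ be a Boolean combination of $C_1,\dots,C_k\in\mathcal C$. We grow $\mathcal T_F$ from the root. Consider a node of positive $\mu$-measure whose word has $j<k$ letters $\mathsf p$ and fewer than $L$ letters $\mathsf o$. Its children are the parts that (R2) chooses for $C_{j+1}$. The edge to a child is labeled $\mathsf p$ if the child is pure for $C_{j+1}$, and $\mathsf o$ otherwise.

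Property 1 is part of (R2). Appending $\mathsf p$ to a word does not increase the total measure of its nodes, and appending $\mathsf o$ multiplies it by at most $\lambda/R$. This gives Property 2.

A node with a complete word is a leaf of $\mathcal T_F$. It is pure for all of $C_1,\dots,C_k$, and hence for $F$. The leaves partition $X_0$ up to a null set. Every other leaf has $\mu$-measure zero or a word with $L$ letters $\mathsf o$. By (2) and Property 2, these leaves have total $\mu$-measure at most $\Lambda_02^{L+k}(\lambda/R)^L=\tilde O(\varepsilon/R)$, which is below $\varepsilon/4$. □

## 4. From Refinement Rules to Fast Learners

This section proves the following transformation.

**Theorem 8.** *Suppose that $\mathcal C$ has a refinement rule with exponent $\alpha$ and that (2) holds. Then, for all constants $k$ and $\eta>0$, the class $\mathcal C\langle k\rangle$ is agnostically learnable in time*

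$$O\big(\varepsilon^{-\max\{2,\,1+\alpha\}-\eta}\big).$$

*The hypothesis can be evaluated in time $O(\varepsilon^{-\eta})$.*

The learner maintains a hypothesis $H$ and repeatedly overwrites it with a constant label on a family of disjoint nodes. The *gain* of writing the label $b\in\{0,1\}$ on a set $A$ is

$$G_b(A)=\Pr[x\in A,\ H(x)\ne y]-\Pr[x\in A,\ y\neq b].$$

This is exactly the resulting decrease in error. It is additive over disjoint sets, and $|G_b(A)|\le\mu(A)$.

We first show that a suboptimal hypothesis can be improved on a family of very regular shape. We then show how to find such a family quickly.

### 4.1. Regular Families with a Large Gain

A *profile* is a tuple $\pi=(w,b,g,a,N_1,\dots,N_h)$. Here $w$ is a complete word of length $h$, and $b$ is a label. The numbers $g\le a\le1$ and $N_1,\dots,N_h\ge1$ are powers of two. We write $i$ for the number of letters $\mathsf o$ in $w$, and we put

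$$N=\prod_{j=1}^hN_j,\qquad M_j=\begin{cases}\lambda R^\alpha&\text{if }w_j=\mathsf o,\\ R^c&\text{if }w_j=\mathsf p.\end{cases}$$

Let $\mathcal T_w$ be obtained by cutting $\mathcal T$ at depth $h$ and allowing only thin nodes at those depths $j$ with $w_j=\mathsf o$. By (R1) and the bound on the number of parts, every node $X$ of depth $j-1$ satisfies

$$\sum_{Y\text{ child of }X\text{ in }\mathcal T_w}\nu(Y)\le M_j\,\nu(X). \tag{3}$$

A *$\pi$-selection* is a subtree of $\mathcal T_w$ that contains the root and has two properties:

- For $j=1,\dots,h$, every node of depth $j-1$ has exactly $N_j$ children, and these lie in distinct cells.
- Every node $A$ of depth $h$ satisfies $G_b(A)\ge g$ and $\mu(A)\le a$.

For a number $\Phi$, we call the profile *admissible* if

$$N_j\le M_j\ \text{ for all }j,\qquad Ng\ge\varepsilon/\Phi,\qquad Na\le\Phi R^{-i}. \tag{4}$$

If $\Phi=\tilde O(1)$, then there are only $\tilde O(1)$ admissible profiles.

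**Lemma 9.** *There is a number $\Phi=\tilde O(1)$ with the following property. If $F\in\mathcal C\langle k\rangle$ and $\Gamma:=\mathrm{er}_D(H)-\mathrm{er}_D(F)\ge\varepsilon$, then there is a $\pi$-selection for some admissible profile $\pi$ with $Ng\ge\Gamma/\Phi$.*

*Proof.* Consider the nodes of $\mathcal T_F$ with complete words. Give each of them the label that $F$ takes almost everywhere on it. By Lemma 7, their gains add up to at least $\Gamma-\varepsilon/2\ge\Gamma/2$. After we discard the nodes of gain less than $\varepsilon/(4Z)$, the sum is still at least $\Gamma/4$.

Group the remaining nodes $A$ by their word $w$, their label $b$, and the powers of two $g$ and $a$ for which $g\le G_b(A)<2g$ and $a/2<\mu(A)\le a$. There are $\tilde O(1)$ groups, so some group $\mathcal B$ satisfies $|\mathcal B|g=\tilde\Omega(\Gamma)$. By (2) and Property 2 of Lemma 7, it also satisfies $|\mathcal B|a=\tilde O(R^{-i})$.

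We now prune the tree formed by $\mathcal B$ and its ancestors, for $j=h,\dots,1$ in turn. Before step $j$, every surviving node of depth $j$ has exactly $N_{j+1}\cdots N_h$ surviving members of $\mathcal B$ in its subtree. Step $j$ consists of three operations.

1. Keep only one surviving child in each occupied cell of each node of depth $j-1$. This reduces the number of leaves by a factor of at most $\lambda$.
2. Group the nodes of depth $j-1$ by the power of two $N_j$ such that their number of children lies in $[N_j,2N_j)$. Keep the group with the most leaves. This loses a factor $O(\log R)$.
3. Keep exactly $N_j$ children of each of these nodes. This loses a factor of at most 2.

Nodes without surviving leaves are deleted throughout. The result is a $\pi$-selection with $N\le|\mathcal B|$ and $N=\tilde\Omega(|\mathcal B|)$. The bounds $N_j\le M_j$ follow from Property 1 of Lemma 7 and the bound on the number of parts. □

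### 4.2. Finding a Regular Family

In the following lemma, we assume that $H$ can be evaluated in time $\tilde O(R^{2c})$.

**Lemma 10.** *There is a procedure that, given $H$ and an admissible profile $\pi$, returns a family $\mathcal O$ of disjoint nodes. Except with negligible probability, the following holds.*

1. *Every $A\in\mathcal O$ satisfies $G_b(A)\ge g/4$.*
2. *If a $\pi$-selection exists, then $|\mathcal O|=\Omega(N)$.*

*Outside a negligible event, the expected running time is $\tilde O\big(R^{(k+4)c}\,R^{(\alpha-1)i}\,\varepsilon^{-2}\big)$.*

*Proof.* All nodes and children in this proof refer to $\mathcal T_w$.

*The sample.* Draw $n=\lceil\lambda a/g^2\rceil$ fresh labeled examples, and let $\hat\mu$ and $\hat G_b$ be the corresponding empirical quantities. Call a node $X$ *heavy* if $\hat\mu(X)\ge g/2$. Call a node $A$ of depth $h$ *promising* if $\hat G_b(A)\ge g/2$ and $\hat\mu(A)\le2a$. Promising nodes are heavy.

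We have $ng\ge ng^2/a\ge\lambda$. By the inequalities of Chernoff and Bernstein, each of the following statements fails for a given node with probability $e^{-\Omega(\lambda)}$. So they hold for all nodes, except with negligible probability.

- **(E1)** If $\mu(X)\ge g$, then $X$ is heavy. If $X$ is heavy, then $\mu(X)\ge g/4$.
- **(E2)** If $\mu(A)\le a$, then $\hat\mu(A)\le2a$. If $\mu(A)>4a$, then $\hat\mu(A)>2a$. If $\mu(A)\le4a$, then $|\hat G_b(A)-G_b(A)|\le g/4$.
- **(E3)** Let $X$ have depth $j$ and $\mu(X)\ge g/4$. Then $X$ contains $O(n\mu(X))$ labeled examples. Among the first $nR^c$ points of each of the streams $j,j+1,\dots$, it contains at least $R^c$ and at most $O(nR^c\mu(X))$.

By (E2), every promising node has gain at least $g/4$, and every leaf of a $\pi$-selection is promising.

*Good nodes.* Let $0<\kappa\le1$ be a constant. A node of depth $h$ is *$\kappa$-good* if it is promising. A node of depth $j<h$ is *$\kappa$-good* if it is heavy and at least $\kappa N_{j+1}$ of its cells contain a $\kappa$-good child. Every node of a $\pi$-selection contains a leaf and therefore has $\mu$-measure at least $g$. Hence all nodes of a $\pi$-selection are 1-good.

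The following randomized procedure $\mathrm{Test}(X,\kappa)$ recognizes good nodes approximately. Let $j$ be the depth of $X$.

**Step 1:** If $X$ is not heavy, reject. If $j=h$, accept if $X$ is promising and reject otherwise.

**Step 2:** Mark each cell of $X$ independently with probability $\rho=\min\{1,\lambda/N_{j+1}\}$. Call $\mathrm{Test}(Y,\kappa)$ for every child $Y$ in a marked cell.

**Step 3:** Accept iff at least $\kappa\rho N_{j+1}/2$ marked cells contain an accepted child.

Each call uses fresh coins. We claim that, except with negligible probability,

$$X\text{ is }\kappa\text{-good}\ \Longrightarrow\ \mathrm{Test}(X,\kappa)\text{ accepts}\ \Longrightarrow\ X\text{ is }(\kappa/4)\text{-good}. \tag{15}$$

For the proof, imagine that the recursive calls are made in all cells, marked or not. Let $m$ be the number of cells with an accepted child. The marks at $X$ are independent of these calls, so the number counted in Step 3 is binomial with parameters $m$ and $\rho$. Thus $X$ is accepted if $m\ge\kappa N_{j+1}$ and rejected if $m<\kappa N_{j+1}/4$. This is certain if $\rho=1$, and otherwise it fails with probability $e^{-\Omega(\lambda)}$. Induction from depth $h$ upwards and a union bound over the nodes give (15).

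*The procedure.* Keep the root if it is heavy. Then, for $j=0,\dots,h-1$ and every kept node $X$ of depth $j$, call $\mathrm{Test}(Y,4^{-j})$ for all children $Y$ of $X$. In each cell that has an accepted child, keep one such child. Return the kept nodes of depth $h$ as $\mathcal O$.

Kept nodes of equal depth are disjoint. The members of $\mathcal O$ are promising, which proves the first assertion.

Now suppose that a $\pi$-selection exists, so that the root is 1-good. By (15), a kept node of depth $j$ that is $4^{-j}$-good has at least $4^{-j}N_{j+1}$ kept children, and these are $4^{-j-1}$-good. This proves the second assertion.

*The running time.* We pass the labeled examples and the first $nR^c$ points of the streams that are still needed down the tree. By (E1) and (E3), a heavy node $X$ receives enough points to compute its refinement. Computing the refinement and distributing the points to the children takes time

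$$O(R^{3c}n\mu(X))=\tilde O(R^{3c}n\,\nu(X)).$$

This also pays for rejecting the children that are not heavy. It remains to bound the sum of $\nu(X)$ over all visits.

By (3), a call at a node $X$ of depth $j-1$ makes calls at children whose expected total measure is at most $\lambda(M_j/N_j)\nu(X)$. All the ratios $M_j/N_j$ are at least 1. Hence the nodes visited by $\mathrm{Test}(Y,\kappa)$ have expected total measure

$$\tilde O\Big(\nu(Y)\prod_{j=1}^h\frac{M_j}{N_j}\Big)=\tilde O\Big(\nu(Y)\,\frac{R^{\alpha i+ck}}N\Big).$$

The kept nodes of one depth are disjoint, so their children have total measure at most $R^c$. The expected time, including the evaluation of $H$ on the sample, is therefore $\tilde O(R^{(k+4)c}R^{\alpha i}\,n/N)$. Finally, (4) gives

$$\frac nN=\tilde O\Big(\frac{Na}{(Ng)^2}\Big)=\tilde O\big(R^{-i}\varepsilon^{-2}\big).$$

This proves the time bound. □

### 4.3. The Learner

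*Proof of Theorem 8.* Start with $H=\emptyset$. In one round, run the procedure of Lemma 10 for every admissible profile. Choose a profile that maximizes $g|\mathcal O|$, and overwrite $H$ with its label $b$ on all members of its family $\mathcal O$.

By Lemma 10, the error decreases by at least $g|\mathcal O|/4$. In particular, it never increases. Let $F\in\mathcal C\langle k\rangle$ and $\Gamma=\mathrm{er}_D(H)-\mathrm{er}_D(F)$. As long as $\Gamma\ge\varepsilon$, Lemmas 9 and 10 show that a round decreases $\Gamma$ by $\Omega(\Gamma/\Phi)$. Thus $\Gamma<\varepsilon$ after $O(\Phi\log(1/\varepsilon))=\tilde O(1)$ rounds. The exceptional events do not depend on $F$, so (1) holds except with negligible probability.

Each round contributes one tree of kept nodes to the hypothesis. A point follows at most one path in each of these trees. Hence $H$ can always be evaluated in time $\tilde O(R^{2c})$.

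Since $i\le L-1$ and $R^{L-1}=O(1/\varepsilon)$, we have $R^{(\alpha-1)i}=O(\max\{1,\varepsilon^{1-\alpha}\})$. The expected total time is therefore

$$\tilde O\big(R^{(k+4)c}\,\varepsilon^{-\max\{2,1+\alpha\}}\big).$$

The constant $c$ does not depend on $L$, so we can choose $L$ with $(k+4)c/(L-1)<\eta$. We abort the algorithm when it exceeds ten times the bound on its expected time. By Markov's inequality, the success probability is at least $9/10-o(1)$. □

## 5. Refinement Rules for Geometric Classes

We now construct rules with exponent $(d-1)/2$. Throughout this section, the rules use the parameter $s=\lceil\sqrt R\rceil$.

### 5.1. Cubes and Slabs

**Definition 11.** Let $\mathcal C$ be closed under invertible affine maps. We call $\mathcal C$ *flat on average* if the following holds for all $C\in\mathcal C$ and $s\ge2$, with constants that depend only on $\mathcal C$.

1. The boundary $\partial C$ meets $O(s^{d-1})$ cubes of the $s$-grid.
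2. For each such cube $Q$, the set $\partial C\cap Q$ is covered by $O(1)$ mutually parallel slabs of some width $\theta_Q$, and $\sum_Q\theta_Q=O(s^{d-2}\log s)$.

Note that $\theta_Q=1$ is always a valid width for a single cube.

**Lemma 12.** *Let $\nu$ be a multiple of the volume, and let the regions be the bounded convex polytopes of positive volume. Then every class that is flat on average has a refinement rule with exponent $(d-1)/2$.*

*Proof.* The rule needs no random points. Given $X$, apply Lemma 1 to its vertices and choose affine coordinates in which the resulting box is $[0,s]^d$. Then $\mathrm{vol}(X)=\Omega(s^d)$. The cells are the sets $X\cap Q$ for the cubes $Q$ of the $s$-grid, with common faces assigned to one side.

Let $U$ be a $(1/s)$-net of the unit sphere of size $O(s^{d-1})$. Divide $[-d,d)$ into $2^{\lceil\log s\rceil}$ equal intervals and build a complete binary tree over them. The parts of the cell $X\cap Q$ are the sets

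$$\{x\in X\cap Q:\ \langle u,x-x_Q\rangle\in I\}$$

of positive volume. Here $x_Q$ is the center of $Q$, $u\in U$, and $I$ is the interval of a node of the binary tree. All parts are thin.

There are $O(s^{2d})$ parts, and each is described by $O(1)$ more inequalities than $X$. Every point lies in $O(s^{d-1}\log s)$ parts. This gives (R1).

For (R2), let $C\in\mathcal C$. If $Q$ misses $\partial C$, then the whole cell is a pure part. Otherwise, choose $u\in U$ closest to the normal of the slabs from Definition 11. The values $\langle u,x-x_Q\rangle$ for $x\in\partial C\cap Q$ then lie in $O(1)$ runs of consecutive leaf intervals, of total length $O(\theta_Q+1/s)$.

Each run and each complementary interval is a disjoint union of $O(\log s)$ intervals of the tree [2, Lemma 6]. This partitions the cell into $O(\log s)$ parts. The parts outside the runs are convex and miss $\partial C$, so they are pure. Over all cells, there are $O(s^{d-1}\log s)$ other parts, and their volume is

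$$O\Big(\sum_Q(\theta_Q+1/s)\Big)=O(s^{d-2}\log s)=O\Big(\frac{\log R}{R}\,\mathrm{vol}(X)\Big).$$

For large $R$, all factors $O(\log R)$ are at most $\lambda$. □

### 5.2. Convex and Algebraic Boundaries

**Lemma 13.** *The class $\mathcal K_d$ is flat on average.*

*Proof.* Let $K$ be convex. Taking its closure and intersecting it with $[-1,s+1]^d$ does not change its boundary within the grid, so we may assume that $K$ is compact and nonempty. For every cube $Q$ that meets $\partial K$, choose a point $x\in\partial K\cap Q$ and an outer normal $u$ at $x$. By symmetry, it suffices to treat the cubes for which $u_d\ge|u_l|$ for all $l$. We write points as $(y,t)\in\mathbb R^{d-1}\times\mathbb R$.

*The upper boundary.* Define

$$f(y)=\max\{t-2\|y-y'\|_1:\ (y',t)\in K\}. \tag{6}$$

This function is concave and 2-Lipschitz for $\|\cdot\|_1$, and $K$ lies below its graph. The supporting hyperplane at $x=(y_x,t_x)$ is the graph of an affine function with slopes in $[-1,1]$. This affine function is at least $f$, and hence

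$$f(y_x)=t_x\qquad\text{and}\qquad f(y_x\pm e_l)-f(y_x)\le1\ \text{ for all }l. \tag{7}$$

So $Q$ meets the graph of $f$. Each vertical column of the grid contains $O(1)$ such cubes, which proves the first condition of Definition 11.

Let $y_0$ be the center of the base of $Q$, and let $B_r$ be the $\ell_1$-ball of radius $r$ around $y_0$. The base lies in $B_d$. Put

$$\tau=\tau(y_0)=\sum_{l<d}\big(2f(y_0)-f(y_0+4d\,e_l)-f(y_0-4d\,e_l)\big)\ge0 .$$

Along a row of centers in direction $e_l$, the $l$-th terms telescope to $O(1)$. Summing over all columns gives $\sum\tau(y_0)=O(s^{d-2})$.

Let $\ell\ge f$ be an affine function with $\ell(y_0)=f(y_0)$. The convex function $\ell-f$ is at most $\tau$ at the vertices of $B_{4d}$. Therefore

$$0\le\ell-f\le\tau\quad\text{on }B_{4d}. \tag{8}$$

If $\tau\ge1/2$, we take $\theta_Q=1\le2\tau$. Assume from now on that $\tau<1/2$. By (7) and (8), all slopes of $\ell$ have absolute value at most $1+\tau$. Using (8) again, we get

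$$|f(y)-f(y\pm e_l)|\le1+2\tau<2\quad\text{for all }y\in B_{3d}.$$

It follows that, for $y\in B_{3d}$, the maximum in (6) is attained at $y'=y$. Indeed, suppose that $y'_l>y_l$ at a maximizer. Then $f$ increases with slope 2 when $y$ moves slightly in direction $e_l$. Concavity gives $f(y)-f(y-e_l)\ge2$, a contradiction. The case $y'_l<y_l$ is symmetric.

*The lower boundary.* Let $\psi(y)$ be the length of the vertical chord of $K$ over $y$, with $\psi(y)=0$ if there is no chord. We have shown that, over $B_{3d}$, the set $K$ is given by $f-\psi\le t\le f$. On this ball, $\psi$ is concave and nonnegative. Thus $\partial K\cap Q$ lies on the graphs of $f$ and $f-\psi$. If the second graph misses $Q$, then (8) allows us to take $\theta_Q=\tau$.

Otherwise, $\psi(y_1)\le2d$ for some $y_1$ in the base of $Q$. For $y\in B_d$, the point $2y_1-y$ lies in $B_{3d}$, and so $\psi(y)\le2\psi(y_1)\le4d$. Put $\bar\psi=\min\{\psi,4d\}$ and

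$$\sigma=\sigma(y_0)=\sum_{l<d}\sum_{\pm}|\bar\psi(y_0\pm d\,e_l)-\bar\psi(y_0)|.$$

A concave function attains its minimum over $B_d$ at a vertex, so $\psi\ge\psi(y_0)-\sigma$ on $B_d$. Moreover,

$$\psi(y)\le2\psi(y_0)-\psi(2y_0-y)\le\psi(y_0)+\sigma\quad\text{for }y\in B_d .$$

Together with (8), this shows that $\partial K\cap Q$ is covered by two slabs of width $\theta_Q=\tau+2\sigma$, both parallel to the graph of $\ell$.

Along every line, $\bar\psi$ is unimodal and bounded, so its total variation is $O(1)$. Hence $\sum\sigma(y_0)=O(s^{d-2})$, and therefore $\sum_Q\theta_Q=O(s^{d-2})$. □

**Lemma 14.** *The class $\mathcal S_{d,\Delta}$ is flat on average.*

*Proof.* If $P$ is constant, there is nothing to prove. Otherwise, the boundary of $\{P\ge0\}$ lies in $V=\{P=0\}$, and we work with $V$ instead. We may then assume that $P$ is square-free. By Lemma 2, $V$ meets $O(s^{d-1})$ cubes.

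We show that, for every power of two $\varphi\in[1/s,1/32]$, all but $O(s^{d-2}/\varphi)$ of these cubes admit the width $O(\varphi)$. Giving each cube its best width and summing over the $O(\log s)$ values of $\varphi$ then proves the lemma.

*Regular cubes.* Choose $O(1/\varphi)$ vectors $z$ such that the hyperplanes $z^\perp$ cut the unit sphere into pieces of diameter at most $\varphi$. For instance, take all $e_l-\xi e_{l'}$, where $l\ne l'$ and $\xi$ ranges over a grid in $[-1,1]$ whose spacing is a small multiple of $\varphi$.

An irreducible factor $P_1$ of $P$ divides $\partial_zP$ only if $\partial_zP_1=0$. This holds only for $z$ in a proper subspace. After a generic rotation of the chosen vectors, $P$ and $\partial_zP$ are therefore coprime, and each set $V_z=\{P=\partial_zP=0\}$ has dimension at most $d-2$.

Let $\hat Q$ be the ball of radius $5d$ around the center of $Q$. Call $Q$ *regular* if $\hat Q$ misses all sets $V_z$. By Lemma 2, only $O(s^{d-2}/\varphi)$ cubes are not regular.

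Let $Q$ be regular. Then $\nabla P\ne0$ on $V\cap\hat Q$, and the unit normal varies by at most $\varphi$ on each connected component of $V\cap\hat Q$. This has the following consequence.

> (∗) Let $x\in V\cap Q$ have unit normal $v$, and let $e$ be a unit vector with $|\langle e,v\rangle|\ge1/2$. Let $B\subset e^\perp$ be the ball of radius $d$ around the projection of the center of $Q$. Then $V\cap\hat Q$ contains the graph of a smooth function over $B$ that passes through $x$.

To see this, apply the implicit function theorem at $x$ and continue the function along segments in $B$ that start at the projection of $x$. The slope stays below 2, so the graph cannot leave $\hat Q$.

*Cubes with nearly parallel sheets.* Suppose that all normals at points of $V\cap Q$ are within $10\varphi$ of $\pm v_0$, for some unit vector $v_0$. Apply (∗) with $e=v_0$ to any $x\in V\cap Q$. The graph has slope $O(\varphi)$. So it meets the line through the center of $Q$ in direction $v_0$ at a height within $O(\varphi)$ of the height of $x$. This line is transversal to the graph, and hence it contains at most $\Delta$ points of $V$. Thus $V\cap Q$ is covered by $\Delta$ slabs with normal $v_0$ and width $O(\varphi)$.

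*The remaining cubes.* Every other regular cube contains two points of $V$ whose normals satisfy $|v-v'|>10\varphi$ and $|v+v'|>10\varphi$. We have to count these cubes.

A fixed $(1/5)$-net of the sphere contains a vector $e$ for which (∗) applies to both points. Let $f$ and $f'$ be the two resulting functions on $B$. Their upward unit normals differ by at least $8\varphi$ everywhere, and hence $|\nabla(f-f')|\ge8\varphi$ on $B$. For one of the coordinates of $e^\perp$, say $y_1$, we obtain

$$\int_B|\partial_1(f-f')|=\Omega(\varphi). \tag{9}$$

At the cost of a constant factor in the count, we may assume that all cubes use the same $e$ and the same coordinate, and that their balls $\hat Q$ are pairwise disjoint.

For each of these cubes, consider the map

$$y\mapsto\big(f(y)-f'(y),\,y_2,\dots,y_{d-1}\big)$$

on its ball $B$. Its Jacobian determinant is $\partial_1(f-f')$. Since $|f-f'|\le10d$, the images of all these maps lie in one box of volume $O(s^{d-2})$.

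Fix a point $(\xi,y_2,\dots,y_{d-1})$ of this box. Every preimage with nonzero Jacobian yields a nonsingular solution $(y_1,t)$ of the system

$$P(y+te)=P(y+(t-\xi)e)=0,$$

namely the one with $t=f(y)$. Different cubes yield different solutions because their balls are disjoint. By Bézout's theorem, there are at most $\Delta^2$ such preimages in total.

By the area formula, the integrals in (9) therefore add up to $O(s^{d-2})$. So there are $O(s^{d-2}/\varphi)$ remaining cubes. □

### 5.3. Agnostic Learning of Convex and Semialgebraic Sets

We can now prove the main result.

**Theorem 15.** *For all constants $d\ge2$, $k$, $\Delta$, $\Lambda$ and $\eta>0$, the class $(\mathcal K_d\cup\mathcal S_{d,\Delta})\langle k\rangle$ is agnostically learnable under $\Lambda$-smooth marginals in time $O(\varepsilon^{-\beta(d)-\eta})$, where $\beta(d)=\max\{2,(d+1)/2\}$.*

*Proof.* By Lemmas 12, 13 and 14, the class $\mathcal K_d\cup\mathcal S_{d,\Delta}$ has a refinement rule with exponent $(d-1)/2$. In view of Theorem 8, it remains to establish (2).

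Draw $O(\varepsilon^{-1}\log(1/\varepsilon))$ points from $\mu$, and let $X_0$ be the box that Lemma 1 computes for them. Complements of boxes have constant VC-dimension. By the $\varepsilon$-net theorem [24], we have $\mu(X_0)\ge1-\varepsilon/4$ with probability $1-o(1)$. Put $\nu=\mathrm{vol}/\mathrm{vol}(X_0)$.

Ratios of volumes are affinely invariant. For the analysis, we may therefore use coordinates in which the dominating log-concave measure has mean zero and identity covariance. With probability $1-o(1)$, all drawn points then have norm $O(\log(1/\varepsilon))$, and so $\mathrm{vol}(X_0)=O(\log^d(1/\varepsilon))$. The density of $\mu$ is $O(1)$. Hence $\mu\le\Lambda_0\nu$ with $\Lambda_0=O(\log^d(1/\varepsilon))$. □

### 5.4. Polyhedral Sets under Arbitrary Distributions

For flat boundaries, the cubes and slabs can be replaced by subdivisions that adapt to the distribution.

**Theorem 16.** *For all constants $d\ge2$, $k$ and $\eta>0$, the class $\mathcal{HS}_d\langle k\rangle$ is agnostically learnable under every distribution in time $O(\varepsilon^{-\beta(d)-\eta})$.*

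*Proof.* For $q\in\mathbb R^d$, let $C_q=\{x: x_d\ge\sum_{l<d}q_lx_l+q_d\}$. Every halfspace is a pointwise limit of sets $C_q$ or of their complements. It therefore suffices to compete with Boolean combinations of $k$ sets $C_q$.

Take $\nu=\mu$ and $X_0=\mathbb R^d$, so that (2) holds. We construct a rule with exponent $(d-1)/2$ for the sets $C_q$. Let $X$ be a region. We measure all subsets relative to $\mu(X)$. Let $S$ be a sample of $R^{c_1}$ points from $\mu(\cdot\mid X)$, where $c_1$ is large in terms of $d$, and let $\hat\mu$ be its empirical measure.

*The cells.* Apply the first part of Lemma 3 to $S$. The *type* of a point of $X$ is the set of simplices that contain it. We form the cells as follows.

- All points whose type does not occur in $S$ form one cell.
- Every type with $\hat\mu$-measure at least $s^{-d}$ forms a cell of its own.
- For every other type, pick a random sample point of this type, and assign the type to the simplex of that point's class. The types assigned to one simplex form a cell.

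There are $O(s^d)$ cells. The $\hat\mu$-measure of a cell of the third kind is a sum of independent terms of size at most $s^{-d}$, with expectation $O(s^{-d})$. By Chernoff's inequality, all these cells have $\hat\mu$-measure $O(s^{-d}\log s)$ with probability at least $1/2$. We repeat the assignment up to $2R$ times until this holds.

Say that $C_q$ *splits* a cell if the cell meets both $C_q$ and its complement. If $C_q$ splits a cell of the third kind, then its boundary crosses the simplex of that cell. If it splits a cell of the second kind, then its boundary crosses all simplices of that type. In this case, all sample points of the cell belong to classes with crossed simplices. So the split cells of the second kind have total $\hat\mu$-measure $O(1/s)$, and there are $O(s^{d-1})$ of them. Altogether,

$$C_q\text{ splits }O(s^{d-1})\text{ cells, of total }\hat\mu\text{-measure }O\Big(\frac{\log s}{s}\Big). \tag{10}$$

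*The parts.* A point $x$ defines the dual hyperplane $x^*=\{q: x\in\partial C_q\}$. For each cell $Q$, compute a $(1/s)$-cutting for the hyperplanes $x^*$ with $x\in S\cap Q$. Every relatively open face $\Sigma$ of a simplex of this cutting, of any dimension, defines three parts of $Q$:

- the points that lie in $C_q$ for all $q\in\Sigma$;
- the points that lie in $C_q$ for no $q\in\Sigma$;
- the remaining points.

Only the third part is thin. If $x$ belongs to it, then $x^*$ crosses $\Sigma$, and hence it crosses the interior of the simplex. So each thin part of $Q$ has $\hat\mu$-measure at most $\hat\mu(Q)/s$. There are $O(s^{2d})$ parts in total.

*Verification.* Each part is the intersection of $X$ with a union of faces of an arrangement of $O(s^d)$ hyperplanes. The family of all such sets has VC-dimension $s^{O(1)}$. If $c_1$ is large enough, then $\mu$ and $\hat\mu$ differ by at most $s^{-2d}$ on all of them, with probability at least $1-e^{-R}/2$.

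The thin parts now have total measure at most

$$O(s^d)\sum_Q\hat\mu(Q)/s+O(1)=O(s^{d-1}),$$

which gives (R1).

For (R2), partition each cell by means of a face $\Sigma$ that contains $q$. Only the thin parts in split cells can fail to be pure for $C_q$. By (10), there are $O(s^{d-1})$ of them, and their total measure is $O(s^{-2}\log s)$.

All steps take time polynomial in $R$, with an exponent that depends only on $d$. Theorem 8 completes the proof. □

## 6. The Optimality of the Time Bound

The following lower bound uses the classical construction with disjoint caps [3, 13]. We include the short argument for completeness.

**Theorem 17.** *Every agnostic learner for $\mathcal K_d$ needs $\Omega(\varepsilon^{-\beta(d)})$ examples, even if the marginal is known to be uniform on the unit ball.*

*Proof.* First let the label be independent of $x$ and equal to 1 with probability $1/2\pm2\varepsilon$. The measure of a hypothesis that satisfies (1) reveals the sign of the bias. Finding this sign takes $\Omega(\varepsilon^{-2})$ examples.

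Next choose $\Theta(r^{-(d-1)})$ unit vectors $u$ with pairwise distances larger than $2r$. The caps $\{\langle u,x\rangle>1-r^2/2\}$ of the ball are disjoint. Each has measure $p=\Theta(r^{d+1})$, and together they have measure $T=\Theta(r^2)$. Choose $r=\Theta(\sqrt\varepsilon)$ such that $T\ge10\varepsilon$.

Remove each cap from the ball independently with probability $1/2$, and label the examples by the resulting convex set. Suppose that the learner draws at most $1/(10p)$ examples. Then each cap contains no example with probability at least $9/10$. The error within the caps therefore has expectation at least $0.45\,T$, and it never exceeds $T$. So it exceeds $T/10\ge\varepsilon$ with probability more than $1/3$. Hence $\Omega(1/p)=\Omega(\varepsilon^{-(d+1)/2})$ examples are necessary. □

Theorems 15 and 17 determine the time exponent for convex sets, and for their Boolean combinations, in every dimension. Some restriction on the marginal is unavoidable here because $\mathcal K_d$ has infinite VC-dimension.

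For the polyhedral and semialgebraic classes, the first argument in the proof of Theorem 17 shows that our exponent is optimal for $d\le3$. We do not claim optimality for these classes in higher dimensions, although a lower bound of $\varepsilon^{-\Omega(d)}$ is known for statistical query algorithms [25]. We also leave open whether Theorem 16 extends, with the same exponent, to polynomial inequalities of higher degree.
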